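\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}[1]{W^{(#1)}}

\title{The Test Error of Deep ReLU Networks under Lazy Training:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Zhu, Liu, Chrysos, Locatello and Cevher (2023), which bounds the test error of a deep ReLU network trained by SGD by the label noise rate plus an exponentially small term. We show that the theorem is false as printed, so it has no proof at full strength. We then prove the same inequality, for the same network, algorithm and data model, under an explicit lazy training condition and with a corrected failure probability. The constant in the exponent is absolute when the cluster distribution is symmetric, and depends on the normalized kernel gap in general. The proof imports no theorem about neural networks. We only need the gradient to be stable with probability one half. Gaussian isoperimetry turns this into both stability with high probability and concentration of the Neural Tangent Kernel (NTK), after which the trained network is close to a sum of independent terms.
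\end{abstract}

\section{Introduction}

Explaining why neural networks generalize after training on noisy labels is a central problem in learning theory. \citet{frei} give such a guarantee for two-layer networks on log-concave mixtures. \citet[Theorem~1]{zhu} state one for ReLU networks of depth $L$ and width $m$. It says that after $n$ steps of stochastic gradient descent (SGD) with step size $\alpha$, the test error satisfies
\begin{equation}\label{eq:main}
\err\le \eta+\exp\bigg(-\theta\lambda\Big(\frac{n\alpha(1-2\eta)C_N}{\Lip}\Big)^2\bigg).
\end{equation}
Here $\eta$ is the noise rate, $\lambda$ is the log-concavity parameter, $C_N$ measures how well the NTK separates the classes, $\Lip$ is the Lipschitz constant of the trained network, and $\theta>0$ is a constant. The printed conditions on the step size and on the lazy training radius $\omega$, and the printed failure probability, are
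\begin{equation}\label{eq:printed}
\alpha\gtrsim L^{-2}(\log m)^{-5/2},\qquad \omega\lesssim L^{-9/2}(\log m)^{-3},\qquad \mathcal O(nL^2)\,e^{-\Omega(m\omega^{2/3}L)}.
\end{equation}

We ask two questions: \emph{when does \eqref{eq:main} hold}, and \emph{how little is needed to prove it?} The conditions \eqref{eq:printed} turn out not to suffice. They put no upper limit on the amount of training, and they make no allowance for an unlucky sample. Our positive result is therefore a corrected theorem, which is weaker than the printed one.

\subsection{Contributions and technical challenges}

\begin{itemize}
\item Theorem~\ref{thm:false} gives two counterexamples to the printed statement. In the first, \eqref{eq:main} fails with probability tending to one. In the second, it fails although training is lazy.
\item Theorem~\ref{thm:main} proves \eqref{eq:main} under corrected hypotheses, for every depth and input dimension. That the iterates stay near initialization is part of the conclusion.
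\end{itemize}

\noindent\textbf{Technical challenges.}
The argument of \citet{zhu} follows the expected margin step by step, using perturbation estimates from \citet{allenzhu} and \citet{caogu}. Its Lemma~4 applies the separation assumption, which is an average over weights and data, to one realized iterate and one realized example. A repair along those lines would also need a concentration theorem for the kernel, such as that of \citet{arora}.

Three observations let us do without these results. First, by isoperimetry, stability on a ball has to be proved only with probability $1/2$, so Markov's inequality is enough to control the ReLU gates that flip. Second, a function that barely varies on a large ball around a typical Gaussian point is close to its median there. Hence the kernel concentrates, and we never compute it or its infinite-width limit. Third, we compare the final network with a single explicit average, so no margin has to be tracked along the trajectory.

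\subsection{Related work}

\noindent\textbf{Classification of mixtures:}
The data model, and the passage from class-wise mean margins to test error by Lipschitz concentration, come from \citet{frei}, who build on \citet{chatterji}. \citet{tikhomirov} treats leaky ReLU networks of fixed depth on Gaussian mixtures with nearly optimal separation. That result has clean labels and a frozen output layer, and it does not give \eqref{eq:main}. We know of no earlier correction or second proof of the theorem of \citet{zhu}.

\medskip\noindent\textbf{Lazy training and the NTK:}
These notions are due to \citet{jacot} and \citet{chizat}. Lemma~\ref{lem:half} is a constant-probability version of the perturbation bounds of \citet{allenzhu}, with a worse power of $L$. From them we borrow the secant form of the ReLU, the threshold argument for flipped gates, and the expansion of sparsely perturbed products. The sign symmetry that separates gates from weights is from \citet{hanin}. Concentration about a median is the classical use of isoperimetry \citep{ledoux}. The average in Lemma~\ref{lem:sgd} is the kernel mean classifier \citep{scholkopf}. Our first counterexample adapts the perceptron norm estimate of \citet{novikoff}.

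\section{Problem Settings}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. Besides the inequalities of Hoeffding and Bernstein, we use two classical facts.
\begin{itemize}
\item[(F1)] \emph{Gaussian isoperimetry} \citep{borell}. If $Z\sim\mathcal N(0,\sigma^2I)$ and $\PP(Z\in A)\ge1/2$, then $\PP(\mathrm{dist}(Z,A)\ge r)\le e^{-r^2/(2\sigma^2)}$.
\item[(F2)] \emph{Log-concave concentration} \citep{bobkov,ledoux}. Let $z$ be $\lambda$-strongly log-concave, meaning that its density is $e^{-V}$ with $V-\lambda\|\cdot\|^2/2$ convex and valued in $(-\infty,\infty]$. If $H$ is $1$-Lipschitz, then $\mathrm{Var}\,H(z)\le1/\lambda$ and $\PP(H(z)\le\E H(z)-t)\le e^{-\lambda t^2/2}$ for $t\ge0$.
\end{itemize}

\subsection{Network}

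Let $L\ge2$ and $\phi(u)=\max(u,0)$. For $x\in\R^d$ put
\[
h_0=x,\qquad u_l=W_lh_{l-1},\quad h_l=\phi(u_l)\quad(1\le l<L),\qquad f(x;W)=W_Lh_{L-1}.
\]
All hidden layers have width $m\ge2$. The \emph{gates} of layer $l$ are the diagonal entries of $D_l=\mathrm{diag}(1\{u_l\ge0\})$. The gradient $\nabla f$ is taken in $W$ and computed with these gates. At initialization the entries are independent, with law $\mathcal N(0,2/m)$ for $l<L$ and $\mathcal N(0,1)$ for $l=L$. Thus $\W0$ is isotropic with variance $2/m$ for the norm
\[
\|W\|_*^2=\sum_{l<L}\|W_l\|^2+\frac2m\|W_L\|^2\le\|W\|^2 .
\]
The NTK is the positive semidefinite kernel $K(x,x')=\E\ip{\nabla f(x;\W0)}{\nabla f(x';\W0)}$.

\subsection{Optimization algorithm}

SGD makes one pass over the sample with the logistic loss. With $g(u)=1/(1+e^u)$, the update is
\begin{equation}\label{eq:sgd}
\W i=\W{i-1}+\alpha\, g\big(y_if(x_i;\W{i-1})\big)\,y_i\nabla f(x_i;\W{i-1}),\qquad i=1,\dots,n.
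\end{equation}
We write $\Lip$ for the Lipschitz constant of $f(\cdot\,;\W n)$, and $\err=\PP_{(x,y)}\big(y\ne\mathrm{sgn}f(x;\W n)\big)$.

\section{Main Results on Binary Classification}

\subsection{Data generation process}

Let $\tilde y$ be a uniform sign, and let $z$ be an independent, centered, $\lambda$-strongly log-concave vector. The input is $x=\tilde y\mu+z$. The label $y$ is $\tilde y$, flipped independently with probability $\eta<1/2$. The sample consists of $n$ independent copies of $(x,y)$. \citet{zhu} also ask that $z$ have independent coordinates of sub-Gaussian norm at most one, and that $\E\|z\|^2>\kappa d$ for some $\kappa$. Our counterexamples have these properties, and our positive result does not need them.

\subsection{Assumptions}

For $s=\pm1$ let $P_s$ be the law of $s\mu+z$. For signed measures write $\ip{\nu}{\nu'}_K=\iint K\,d\nu\,d\nu'$. The kernel gap of class $s$ is
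\[
\Delta_s=\ip{P_s}{P_s}_K-\ip{P_+}{P_-}_K=s\ip{P_+-P_-}{P_s}_K .
\]
In this notation the two assumptions of \citet{zhu} read as follows.

\begin{assumption}\label{as:norm}
$\|x\|\le R$ almost surely.
\end{assumption}
\begin{assumption}\label{as:gap}
$(\Delta_++\Delta_-)/2\ge C_N>0$.
\end{assumption}

\noindent\textbf{Remark:}
We call the data \emph{balanced} if both gaps are at least $C_N$. Since $W_1$ is Gaussian, $K(Qx,Qx')=K(x,x')$ for every orthogonal $Q$. Taking $Q=-I$ shows that balance follows from Assumption~\ref{as:gap} whenever $z$ and $-z$ have the same law.

\subsection{Theoretical guarantees}

We first show that the printed statement has to be changed.

\begin{theorem}\label{thm:false}
Let $d=1$ and $L=2$. Fix any $\theta,a,a'>0$ and $\eta\in(0,1/2)$, and let $\alpha=a(\log m)^{-5/2}$. There are balanced data satisfying Assumptions~\ref{as:norm} and~\ref{as:gap} with each of the following properties.
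\begin{itemize}
\item[(a)] The distribution does not depend on $n$ or $m$, and for every sufficiently large $n$, \eqref{eq:main} fails with probability tending to $1$ as $m\to\infty$.
\item[(b)] For any given $n$, with probability at least $\eta^n-o(1)$ as $m\to\infty$, all iterates are within $a'(\log m)^{-3}$ of $\W0$ and \eqref{eq:main} fails. Here the scale of the distribution depends on $n$ and $m$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark:}
For fixed $n$ and $\omega=a'(\log m)^{-3}$, the failure probability in \eqref{eq:printed} tends to zero. So each part contradicts the printed theorem. Part (a) shows that allowing a small additional failure probability does not rescue it. Part (b) shows that assuming lazy training does not rescue it either. The proof is in Appendix~\ref{app:false}.

\medskip
To state the corrected theorem, put
\[
G=R\sqrt{mL},\qquad \omega=n\alpha G,\qquad B=n\alpha G^2,\qquad \gamma=\frac{(1-2\eta)C_N}{G^2},\qquad M=\gamma B .
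\]
The first three are the scales of the gradient, of the movement of the weights, and of the change in the output. The quantity $M=n\alpha(1-2\eta)C_N$ is the numerator in \eqref{eq:main}. By \eqref{eq:moments} below, $|K|\le G^2/2$ on the ball of radius $R$, so the normalized gap $\gamma$ lies in $(0,1]$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:norm} and~\ref{as:gap} hold and that $m\ge CL^3$. Let $(\eps,\theta)=(c\gamma,1/128)$ for balanced data, and $(\eps,\theta)=(c\gamma^2,\gamma^2/40000)$ in general. If
\begin{equation}\label{eq:lazy}
\omega\le c\,\eps^3L^{-26}\qquad\text{and}\qquad B\le\eps,
\end{equation}
then with probability at least
\[
1-Cn\eps^{-3}e^{-c\eps^2m\omega^2}-8e^{-\eps^2n/2}
\]
over the initialization and the sample, all iterates are within $5\omega$ of $\W0$ and \eqref{eq:main} holds.
\end{theorem}

\noindent\textbf{Remark:}
For fixed $L$ and $\gamma$ and large $m$, the printed conditions \eqref{eq:printed} imply \eqref{eq:lazy}, once $\omega$ is tied to the training by $\omega=n\alpha G$. Indeed they give $\omega\to0$ and $\omega\le\alpha$, so $B=\omega^2/(n\alpha)\le\omega$. Appendix~\ref{app:false} ends with an example in which the hypotheses hold, the failure probability tends to zero, and the right side of \eqref{eq:main} is as close to $\eta$ as we like.

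\subsection{Proof of Theorem~\ref{thm:main}}

We use three lemmas, which are proved in Appendix~\ref{app:lemmas}. In all of them $m\ge CL^3$, $\eps\in(0,1)$, $r=c\eps^3L^{-26}$, the inputs are fixed and have norm at most $R$, and only $\W0$ is random. The first lemma contains the perturbation analysis.

\begin{lemma}\label{lem:half}
For each $x$, with probability at least $1/2$, every $W$ with $\|W-\W0\|_*\le2r$ satisfies
\begin{equation}\label{eq:stable}
\|\nabla f(x;W)-\nabla f(x;\W0)\|\le\eps G,\qquad\|\nabla f(x;W)\|\le5G,\qquad\|h_{L-1}(x;W)\|\le3R.
\end{equation}
\end{lemma}

Isoperimetry raises the probability and gives concentration of the kernel at the same time.

\begin{lemma}\label{lem:iso}
For each $x,x'$, the following holds except with probability $4\eps^{-2}e^{-mr^2/4}$. Both inputs satisfy \eqref{eq:stable}, with $2\eps$ in place of $\eps$, whenever $\|W-\W0\|_*\le r$, and
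\[
\big|\ip{\nabla f(x;\W0)}{\nabla f(x';\W0)}-K(x,x')\big|\le C\eps G^2 .
\]
\end{lemma}

Summing the updates then identifies the trained network.

\begin{lemma}\label{lem:sgd}
Suppose that $5\omega\le r$ and $B\le\eps$. Fix the sample and an input $x$. Except with probability $p=Cn\eps^{-2}e^{-c\eps^2m\omega^2}$, all iterates are within $5\omega$ of $\W0$ and
\[
|f(x;\W n)-F(x)|\le C\eps B,\qquad\text{where}\quad F(x)=\frac\alpha2\sum_{i=1}^ny_iK(x_i,x).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar f$ be $f(\cdot\,;\W n)$ clipped to $[-B,B]$. Clipping keeps the sign. It increases neither the Lipschitz constant nor the distance to $F$, because $|F|\le B$ on the ball of radius $R$.

Fix a probability measure $\nu$ on that ball. By Fubini's theorem and Markov's inequality, except with probability $p/\eps$, the conclusion of Lemma~\ref{lem:sgd} holds for all $x$ outside a set of $\nu$-measure at most $\eps$. In that case the iterates stay within $5\omega$ of $\W0$, and $\int|\bar f-F|\,d\nu\le C\eps B$.

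Next, $\int F\,d\nu$ is a sum of $n$ independent terms. Each is bounded by $\alpha G^2$ and has mean $\frac\alpha4(1-2\eta)\ip{P_+-P_-}{\nu}_K$. By Hoeffding's inequality the sum is within $\eps B$ of its mean, except with probability $2e^{-\eps^2n/2}$. So for an absolute constant $C_1$, except with probability $p/\eps+2e^{-\eps^2n/2}$,
\begin{equation}\label{eq:mean}
\Big|\int\bar f\,d\nu-\frac{M}{4C_N}\ip{P_+-P_-}{\nu}_K\Big|\le C_1\eps B .
\end{equation}

For balanced data, choose $\eps=c\gamma$ so that $C_1\eps B\le M/8$, and take $\nu=P_s$ for $s=\pm1$. This gives $\int s\bar f\,dP_s\ge M/8$. Applying (F2) to each class,
\[
\err\le\eta+\frac12\sum_{s=\pm1}P_s(s\bar f\le0)\le\eta+\exp\Big(-\frac{\lambda M^2}{128\,\Lip^2}\Big).
\]
The unbalanced case follows from \eqref{eq:mean} by a reflection argument, given in Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion and limitations}

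The bound of \citet{zhu} fails under its printed hypotheses. It holds once the amount of training is limited and the failure probability is corrected, because the network is then close to the kernel mean classifier.

Theorem~\ref{thm:false} does not show that every restriction in Theorem~\ref{thm:main} is needed. Our radius depends on $\gamma$ and has a worse power of $L$ than the printed one. Our failure probability has $\eps^2m\omega^2$ in place of $m\omega^{2/3}L$, and unbalanced data cost a factor $\gamma^2$ in $\theta$. We do not claim that these are sharp.

The theorem is informative only for small inputs, since $B\le\eps$ and $\eps^2m\omega^2\ge1$ force $R\sqrt L\le\eps^2$. By homogeneity, shrinking the inputs is the same as using the small output multiplier of \citet{arora}. Finally, \eqref{eq:main} concerns only the test error, and we make no claim that the noisy labels are interpolated.

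\appendix
\section*{Appendix introduction}

Appendix~\ref{app:lemmas} proves Lemmas~\ref{lem:half}--\ref{lem:sgd}. Appendix~\ref{app:general} treats unbalanced data. Appendix~\ref{app:false} gives the counterexamples.

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{The network at initialization}

In this subsection and the next, write $W=\W0$. By homogeneity we may take $\|x\|=R=1$. Define
\[
J_{l,k}=W_lD_{l-1}W_{l-1}\cdots D_{k+1}W_{k+1}\quad(1\le k<l\le L),\qquad b_l=J_{L,l}^\top,\qquad a_l=D_lb_l,\qquad a_L=1 .
\]
Then $\nabla_{W_l}f=a_lh_{l-1}^\top$. It is convenient to decide the gate of a zero preactivation by a fair coin. Almost surely this affects only layers above one whose gates are all zero, and then $\nabla f=0$ under either convention.

\medskip\noindent\textbf{Decoupling.}
\emph{The matrix $J_{l,k}$ is independent of the first $k$ layers, and its law is unchanged if its gates are replaced by independent fair coins.} To see this, replace $W_i$ by $\Sigma_iW_i\Sigma_{i-1}$ for $k<i\le l$. Here $\Sigma_k$ and $\Sigma_l$ are identities, and the other $\Sigma_i$ are independent uniform diagonal sign matrices. The law of the network is preserved. Given $W$ and all earlier signs and coins, $\Sigma_i$ makes the new gates of layer $i$ independent and fair. In the product $J_{l,k}$ the signs cancel, because $\Sigma_iD_i\Sigma_i=D_i$. This proves the claim.

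\medskip\noindent\textbf{Moments.}
A hidden layer with independent gates multiplies the squared norm of a vector by an independent copy of
\[
\chi=\frac2m\sum_{j=1}^m\xi_j\zeta_j^2 ,
\]
where the $\xi_j$ are fair bits and the $\zeta_j$ are standard Gaussians, all independent. The same is true of the passage from $\|h_{l-1}\|^2$ to $\|h_l\|^2$. We have $\E\chi=1$ and $\E\chi^2=1+5/m$. Bernstein's inequality gives $\PP(|\chi-1|>1/(2L))\le2e^{-cm/L^2}$. So a product $\Pi$ of at most $L$ copies satisfies
\begin{equation}\label{eq:chi}
\E\Pi=1,\qquad\E\Pi^2\le C,\qquad\PP(\Pi\notin[1/2,2])\le2Le^{-cm/L^2}.
\end{equation}
Each $\|h_l\|^2$ is distributed as such a product. Each coordinate of $b_l$ is distributed as $\sqrt\Pi$ times an independent standard Gaussian, and $b_l$ is independent of $(h_{l-1},u_l,D_l)$. Hence $\E\|\nabla_{W_l}f\|^2=m/2$ and $\E\|\nabla_{W_l}f\|^4\le Cm^2$ for $l<L$. Adding the last layer gives
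\begin{equation}\label{eq:moments}
K(x,x)=\E\|\nabla f\|^2=(L-1)m/2+1\le G^2/2,\qquad\E\|\nabla f\|^4\le CG^4 .
\end{equation}

The next lemma serves only to keep the dependence on depth polynomial. For fixed depth one can skip it and take $\Lambda=3^L$, using the standard bound $\|W_l\|_{\rm op}\le3$ for $1<l<L$.

\begin{lemma}\label{lem:prod}
Let $q=\lceil c_0m/L^3\rceil$ for a small absolute constant $c_0$, and let $\Lambda=CL^5$. With probability at least $9/10$,
\[
\|W_l(D_{l-1}+E_{l-1})W_{l-1}\cdots(D_{k+1}+E_{k+1})W_{k+1}\|_{\rm op}\le\Lambda
\]
for all $1\le k<l<L$ and all diagonal $E_i$ that have at most $q$ nonzero entries, each in $[-1,1]$.
\end{lemma}

\begin{proof}
Fix unit vectors $v,v'$. By decoupling, $v^\top J_{l,k}v'$ is distributed as $\sqrt{2\Pi/m}$ times a standard Gaussian. By \eqref{eq:chi}, its absolute value exceeds $1/(2L)$ with probability at most $4Le^{-cm/L^2}$.

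Take a $1/4$-net of the unit sphere of each $q$-dimensional coordinate subspace, with at most $(9em/q)^q$ points in total. For small $c_0$ and $m\ge CL^3$ we have $2q\log(9em/q)\le cm/(2L^2)$. A union bound over $k$, $l$ and pairs of net points shows that, with probability at least $9/10$, every $q\times q$ submatrix of every $J_{l,k}$ has operator norm at most $1/L$. Splitting into blocks then gives $\|J_{l,k}\|_{\rm op}\le\lceil m/q\rceil/L\le CL^2$.

Now expand the product. A term with $j\ge1$ factors $E_i$ has the form $JEJ\cdots EJ$. Each of its $j-1$ inner factors $J$ acts through a $q\times q$ submatrix. The total is therefore at most $CL^2+CL^4\sum_{j\ge1}\binom Lj L^{1-j}\le CL^5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:half}}

Let $t=c\eps^2L^{-13}$ and $\rho=t^{3/2}/(3L\Lambda)$. The constant in $r$ is chosen so that $2r\le\rho$. For $l<L$ put
\[
v_{l,j}=(1+b_{l,j}^2)^{1/2},\qquad N_l=\sum_{j=1}^mv_{l,j}^2\,1\{\sqrt m\,|u_{l,j}|\le t\,v_{l,j}\}.
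\]
Given $b_l$ and $h_{l-1}$, the variable $\sqrt m\,u_{l,j}$ is Gaussian with variance $2\|h_{l-1}\|^2$. Hence
\[
\E\big[N_l\,1\{\|h_{l-1}\|^2\ge1/2\}\big]\le t\sum_j\E v_{l,j}^3\le Ctm .
\]
By \eqref{eq:chi}, \eqref{eq:moments} and Markov's inequality, each of the four events
\[
\tfrac12\le\|h_l\|^2\le2\ \text{ for all }l,\qquad\sum_l\|b_l\|^2\le10Lm,\qquad\|\nabla f\|\le4G,\qquad\sum_lN_l1\{\|h_{l-1}\|^2\ge\tfrac12\}\le CLtm
\]
fails with probability at most $1/10$. So with probability at least $1/2$ they hold together with Lemma~\ref{lem:prod}. The rest of the proof is deterministic. Let $\|W'-W\|_*\le\rho$, and mark quantities computed at $W'$ with a prime. Put $\delta_l=u_l'-u_l$, and let $S_l$ be the set of gates of layer $l$ that flip.

\medskip\noindent\textbf{Forward pass.}
We show by induction on $l$ that
\begin{equation}\label{eq:forward}
\|\delta_l\|\le t^{3/2},\qquad\sum_{j\in S_l}(1+b_{l,j}^2)\le CLtm .
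\end{equation}
The first bound gives $\|h_l'\|\le3$, and the second gives $|S_l|\le q$.

The difference quotients of $\phi$ lie in $[0,1]$. So $h_k'-h_k=(D_k+E_k)\delta_k$, where $E_k$ is diagonal and supported on $S_k$, and $D_k+E_k$ has entries in $[0,1]$. Thus
\[
\delta_l=(W_l'-W_l)h_{l-1}'+W_l(D_{l-1}+E_{l-1})\delta_{l-1},
\]
with no second term for $l=1$. Unrolling this and applying Lemma~\ref{lem:prod} with the induction hypothesis gives $\|\delta_l\|\le3L\Lambda\rho=t^{3/2}$.

If $j\in S_l$, then $|u_{l,j}|\le|\delta_{l,j}|$. So either $j$ is counted in $N_l$, or $v_{l,j}\le\sqrt m\,|\delta_{l,j}|/t$. Therefore $\sum_{j\in S_l}v_{l,j}^2\le N_l+m\|\delta_l\|^2/t^2\le N_l+tm$, which completes the induction.

\medskip\noindent\textbf{Backward pass.}
For $l<L$,
\[
a_l'-a_l=D_l'W_{l+1}^\top(a_{l+1}'-a_{l+1})+D_l'(W_{l+1}'-W_{l+1})^\top a_{l+1}'+(D_l'-D_l)b_l .
\]
Let $X=\max_l\|a_l'-a_l\|$. The second term has norm at most $\rho(\sqrt{10Lm}+X)$. This includes $l=L-1$, where $\|W_L'-W_L\|\le\rho\sqrt{m/2}$ and the first term vanishes. The third term has norm at most $C\sqrt{Ltm}$ by \eqref{eq:forward}. Unrolling with the transpose of Lemma~\ref{lem:prod} gives
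\[
X\le L\Lambda\big(\rho\sqrt{10Lm}+\rho X+C\sqrt{Ltm}\big).
\]
Since $L\Lambda\rho\le1/3$ and $\rho\le\sqrt t$, we get $X\le CL\Lambda\sqrt t\,G$. Finally,
\[
\|a_l'h_{l-1}'^{\top}-a_lh_{l-1}^\top\|\le3X+\sqrt{10Lm}\;t^{3/2}\le CL\Lambda\sqrt t\,G .
\]
Summing squares over the layers, the gradient changes by at most $CL^{13/2}\sqrt t\,G$. This is at most $\eps G$ if the constant in $t$ is small. Together with $\|\nabla f(x;W)\|\le4G$ and $\|h_{L-1}'\|\le3$, this proves \eqref{eq:stable}.\qed

\subsection{Proof of Lemma~\ref{lem:iso}}

Let $A_x$ be the set of initializations for which the conclusion of Lemma~\ref{lem:half} holds. Let $k(W)=\ip{\nabla f(x;W)}{\nabla f(x';W)}$, and let $k_*$ be a median of $k(\W0)$. Each of the sets
\[
A_x,\qquad A_{x'},\qquad\{k\le k_*\},\qquad\{k\ge k_*\}
\]
has probability at least $1/2$. By (F1), except with probability $p_0=4e^{-mr^2/4}$, the point $\W0$ is at $\|\cdot\|_*$-distance less than $r$ from all four.

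On this event, the $r$-ball around $\W0$ lies in the $2r$-ball around a point of $A_x$, and likewise for $x'$. The triangle inequality gives the first claim. It follows that $|k(W)-k(\W0)|\le20\eps G^2$ on the $r$-ball. That ball meets both $\{k\le k_*\}$ and $\{k\ge k_*\}$, so $|k(\W0)-k_*|\le20\eps G^2$.

It remains to compare the median with the mean. We may assume $p_0\le\eps^2$, since otherwise the lemma is trivial. By \eqref{eq:moments}, $\E k^2\le CG^4$, and hence $|k_*|\le CG^2$. The Cauchy--Schwarz inequality on the exceptional event gives
\[
|K(x,x')-k_*|\le\E|k(\W0)-k_*|\le20\eps G^2+CG^2\sqrt{p_0}\le C\eps G^2 .
\]
This proves the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:sgd}}

Write $\psi(x)=\nabla f(x;\W0)$, and apply Lemma~\ref{lem:iso} to the $n$ pairs $(x_i,x)$. Given the hidden layers, the initial output is $\mathcal N(0,\|h_{L-1}\|^2)$. So for each input $x'\in\{x,x_1,\dots,x_n\}$,
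\[
\PP\big(|f(x';\W0)|>\eps B,\ \|h_{L-1}\|\le3R\big)\le2e^{-\eps^2B^2/(18R^2)}=2e^{-\eps^2Lm\omega^2/18}.
\]
Since $r\ge5\omega$, all these exceptional events have total probability at most $p$. We work outside them.

A step taken from inside the $r$-ball has length at most $5\alpha G$. By induction, $\|\W i-\W0\|\le5i\alpha G\le5\omega\le r$ for all $i\le n$.

Along a segment in weight space, each preactivation is continuous and piecewise polynomial. On each piece it vanishes either identically or finitely often, so the chain rule holds at all but finitely many points. Integrating from $\W0$ to $\W i$ gives, for each $x'$ as above,
\begin{equation}\label{eq:linear}
\big|f(x';\W i)-\ip{\psi(x')}{\W i-\W0}\big|\le\eps B+2\eps G\cdot5\omega=11\eps B .
\end{equation}
In particular $|f(x';\W i)|\le36B\le36\eps$. As $g$ is $1/4$-Lipschitz, every factor $g$ in \eqref{eq:sgd} is within $9\eps$ of $1/2$. So the $i$-th step differs from $\frac\alpha2y_i\psi(x_i)$ by at most $46\eps\alpha G$, and
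\[
\Big\|\W n-\W0-\frac\alpha2\sum_iy_i\psi(x_i)\Big\|\le46\eps\omega .
\]
Substitute this in \eqref{eq:linear} with $x'=x$, and replace each $\ip{\psi(x_i)}{\psi(x)}$ by $K(x_i,x)$. The total error is at most $C\eps B$.\qed

\section{Proof of Theorem~\ref{thm:main} for Unbalanced Data}\label{app:general}

Assumption~\ref{as:gap} forces $\mu\ne0$. Let $Q$ be the reflection in the hyperplane $\mu^\perp$, and put $\sigma=\Lip/\sqrt\lambda$. Choose $\eps=c\gamma^2$ so that $C_1\eps B\le\gamma M/100$, and apply \eqref{eq:mean} to the four measures $P_\pm$ and $QP_\pm$. If $\Delta_s\ge C_N/2$, then $\int s\bar f\,dP_s\ge M/10$, and (F2) gives
\begin{equation}\label{eq:class}
P_s(s\bar f\le0)\le e^{-M^2/(200\sigma^2)}\le e^{-\tau},\qquad\text{where}\quad\tau=\Big(\frac{\gamma M}{100\sigma}\Big)^2 .
\end{equation}
We must show that $\err\le\eta+e^{-\tau/4}$. At least one class satisfies \eqref{eq:class}. If $\tau\le1$ this is enough, because $(1+e^{-\tau})/2\le1-\tau/4\le e^{-\tau/4}$.

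Suppose now that $\tau>1$, that is, $\sigma<\gamma M/100$. We show that both classes satisfy \eqref{eq:class}. Put $v=P_+-P_-$ and $w=P_++P_-$. The measure $QP_{-s}$ is the law of $s\mu+Qz$, and $\E\|Qz-z\|\le2/\sqrt\lambda$ by the variance bound in (F2). So the integrals of $\bar f$ under $P_s$ and $QP_{-s}$ differ by at most $2\sigma$. By \eqref{eq:mean},
\[
|\ip{v}{P_s-QP_{-s}}_K|\le\frac{8C_N}{M}(\sigma+C_1\eps B)\le\xi:=0.16\,\gamma C_N\qquad(s=\pm1).
\]
Adding and subtracting these two pairings, and using the invariance of $K$ under $Q$, we obtain
\[
|\ip{v}{w-Qw}_K|\le2\xi,\qquad\|v+Qv\|_K^2=2\ip{v}{v+Qv}_K\le4\xi .
\]
We also have $\|w\|_K\le2G$ and $\gamma\le\min(1,C_N/G^2)$. Hence
\[
|\Delta_+-\Delta_-|=|\ip vw_K|=\tfrac12\big|\ip{v}{w-Qw}_K+\ip{v+Qv}{w}_K\big|\le\xi+2G\sqrt\xi\le0.96\,C_N .
\]
The two gaps average at least $C_N$, so both are at least $C_N/2$. Thus $\err\le\eta+e^{-\tau}$.\qed

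\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

For $d=1$ and $L=2$, a direct computation gives
\[
K(x,x')=(m/2+1)\,\phi(xx')=(m/2+1)\big(\phi(x)\phi(x')+\phi(-x)\phi(-x')\big).
\]
If $z$ is symmetric, both gaps equal $(m/2+1)\big(\E\phi(\mu+z)-\E\phi(-\mu-z)\big)^2$. So the data are balanced with $C_N=(m/2+1)\mu^2$. The network is linear on each half-line, so $\Lip=\max_\pm|f(\pm1;\W n)|$. If $\Lip=0$, we read the exponential in \eqref{eq:main} as zero. Write $\beta=1-2\eta$.

\medskip\noindent\textbf{Part (a).}
Let $z$ be a standard Gaussian conditioned on $[-1/2,1/2]$, and let $\mu=1/4$. We may take $\lambda=R=1$. The two classes overlap, so every classifier has error at least $\eta+c\beta$.

Put $U_i=\|\W i_1\|^2$ and $V_i=\|\W i_2\|^2$. With probability tending to one, $U_0\le4$ and $V_0\le2m$. We have $\ip{W_l}{\nabla_{W_l}f}=f$ for both layers, and $ug(u)\le1/2$ for all real $u$. Expanding the squares in \eqref{eq:sgd} therefore gives, for every sample,
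\[
U_{i+1}\le U_i+\alpha+\alpha^2V_i,\qquad V_{i+1}\le V_i+\alpha+\alpha^2U_i .
\]
For fixed $n$ and large $m$ we have $m^{-1/2}\le\alpha\le n^{-1/2}$. Adding the two recursions gives $U_i+V_i\le e(U_0+V_0+2n\alpha)\le Cm$ for $i\le n$. The first recursion then gives $U_n\le Cn\alpha^2m$. Hence
\[
\Lip\le\sqrt{U_nV_n}\le C\alpha m\sqrt n,\qquad\text{whereas}\qquad M\ge\beta n\alpha m/32 .
\]
So \eqref{eq:main} would give $\err\le\eta+e^{-c\theta\beta^2n}$. For large $n$ this is below the error of every classifier.

\medskip\noindent\textbf{Part (b).}
Choose $R$ so that $5n\alpha G=a'(\log m)^{-3}$. Then $R$, $\omega$ and $B=\omega^2/(n\alpha)$ tend to zero, while $m\omega^2\to\infty$. Let $\mu=3R/4$, and let $z/R$ be $\mathcal N(0,1/\lambda_0)$ conditioned on $[-1/4,1/4]$, with $\lambda_0$ fixed below. Then
\[
\lambda=\lambda_0/R^2,\qquad R/2\le\tilde yx\le R,\qquad C_N\ge G^2/8 .
\]
Apply Lemma~\ref{lem:sgd} at $x=\pm R$ with a small absolute constant $\eps$. With probability $1-o(1)$, the iterates stay within $a'(\log m)^{-3}$ of $\W0$ and $|f(\pm R;\W n)-F(\pm R)|\le B/64$. In that case $\Lip\le B/R$, and so
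\begin{equation}\label{eq:exponent}
\lambda M^2/\Lip^2\ge\lambda_0\beta^2/64 .
\end{equation}
Fix $\lambda_0$ so large that this makes the right side of \eqref{eq:main} less than $1/2$.

With probability $\eta^n$, all the labels are flipped. Then
\[
F(R)-F(-R)=-\frac\alpha2\Big(\frac m2+1\Big)R\sum_i|x_i|\le-\frac B{16},
\]
so $f(R;\W n)<f(-R;\W n)$. Thus $f(R;\W n)<0$ or $f(-R;\W n)>0$, and the network has the wrong sign on an entire class. Hence $\err\ge\frac12(1-\eta)+\frac12\eta=\frac12$, and \eqref{eq:main} fails.\qed

\medskip\noindent\textbf{Remark:}
The family in part (b) also shows that Theorem~\ref{thm:main} is not vacuous. It has $\gamma\ge\beta/8$. If $n\to\infty$ with $n\le m$, then \eqref{eq:lazy} eventually holds and the failure probability tends to zero. The estimate \eqref{eq:exponent} still holds with probability $1-o(1)$, and $\lambda_0$ is arbitrary.

\end{document}
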